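# Relative Error of the Chi-Bar-Squared Approximation Under Convex Cone Alternatives for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized quasi-score statistic for testing a linear hypothesis against a convex cone has a chi-bar-squared limit. We determine the relative error of this approximation. Suppose that there are $N$ subjects and $k$ over-identifying restrictions, and that the scores and their derivatives have $p\ge3$ moments. At a critical value $c=O(N^{1/3})$, the relative error of the tail probability is
$$O\{(1+c)^{3/2}N^{-1/2}+(1+c)^{k/2}N^{1-p}\}.$$
The cone is arbitrary, the model may be nonlinear and contain nuisance parameters, and the data may be discrete. Examples attain the first term and, for $p>3$, the second. The second term arises because one outlying subject can destroy identification. In particular, a third moment guarantees the full Cramér range $c=o(N^{1/3})$ if and only if $k\le12$.

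*AMS subject classifications.* Primary 62F30; secondary 60F10, 62E17.

*Key words and phrases.* Berry–Esseen bound; chi-bar-squared distribution; generalized quasi-score test; moderate deviations; quadratic inference function; self-normalization.

## 1. Introduction

Tests for ordered effects in longitudinal studies are commonly calibrated by a mixture of chi-squared laws. Pilla (2005) justified this calibration for the generalized quasi-score (GQS) statistic and an arbitrary convex cone. That limit theorem keeps the critical value fixed. It therefore gives no information about very small p-values, such as those used in multiple testing. This article finds how far into the tail the calibration holds and how accurate it is there.

### 1.1. *The testing problem and its limit law*

Let $W_1,\dots,W_N$ be independent copies of $W$, the record of responses and covariates for one subject. Dependence within a record is unrestricted. Let $g(W,\gamma)\in\mathbb R^q$, $\gamma\in\mathcal G\subset\mathbb R^r$, be a score with mean zero at the true value $\gamma_0$, and put $k=q-r$. Write $\bar g_N$ and $\widehat C_N$ for the sample means of $g$ and $gg^T$. With $+$ denoting the Moore–Penrose inverse, define
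$$Q_N(\gamma)=N\,\bar g_N(\gamma)^T\,\widehat C_N(\gamma)^+\,\bar g_N(\gamma).$$
This is the quadratic inference function of Qu, Lindsay and Li (2000), and also the continuously updated criterion of Hansen, Heaton and Yaron (1996).

Let $\mathcal V\subset\mathbb R^r$ be a subspace of codimension $d\ge1$. Let $\mathcal C\subset\mathcal V^\perp$ be a closed convex cone with nonempty interior in $\mathcal V^\perp$. The GQS statistic for testing $\gamma\in\mathcal V$ against $\gamma\in\mathcal V+\mathcal C$ is
$$S_N=\inf_{\mathcal G\cap\mathcal V}Q_N-\inf_{\mathcal G\cap(\mathcal V+\mathcal C)}Q_N .$$

Throughout, $Z$ is a standard Gaussian vector. If a closed convex cone spans a $d$-dimensional space, the squared length of the projection of $Z$ onto it is a mixture of $\chi_0^2,\dots,\chi_d^2$ (Shapiro, 1985; Takemura and Kuriki, 1997). The last weight is the normalized solid angle of the cone, so it is positive. The main result of Pilla (2005, Theorems 4 and 5) is that, under the null hypothesis and for fixed $c>0$,
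$$P(S_N>c)\longrightarrow \bar H(c):=\sum_{l=1}^dw_l\,P(\chi^2_l>c).\tag{1}$$
Here the $w_l$ are the weights of the cone $J^{1/2}(\mathcal V+\mathcal C)\cap(J^{1/2}\mathcal V)^\perp$, where $J=D^T\Sigma^{-1}D$, $D=E\nabla g(W,\gamma_0)$ and $\Sigma=\operatorname{cov}g(W,\gamma_0)$.

Relative errors under polynomial moment conditions are known for simpler statistics. Shao (1999) and Jing, Shao and Wang (2003) treated Student's statistic, and Shao and Zhou (2016) treated scalar Studentized nonlinear statistics. Liu and Shao (2013) obtained the range $c=o(N^{1/3})$ for Hotelling's $T^2$ under $3+\delta$ moments and conjectured that three suffice. Their question was recently settled by Jing, Liu, Wang and Zhou (2026) and by Liu, Shao, Shi and Xu (2026), the latter with sharp error bounds. These two papers are the closest earlier work. Hotelling's statistic corresponds to the score $W-\gamma$ with $k=0$ and an unrestricted alternative, and we claim nothing new in that case.

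For over-identified models with unrestricted alternatives, Edgeworth expansions control the absolute error under Cramér's condition and many moments (Hall and Horowitz, 1996). We know of no earlier relative error bound for $S_N$ in an over-identified model, even when $\mathcal C=\mathcal V^\perp$.

### 1.2. *Main results and plan of the article*

1. Section 2 states the assumptions. It then brackets $S_N^{1/2}$ by a convex function of the score, with an explicit remainder.

2. Section 3 finds the tail of $S_N$ when no subject is outlying (Proposition 1).

3. Section 4 bounds the effect of outlying subjects and proves the main result (Theorem 1). Uniformly for $0\le c\le AN^{1/3}$, with $A$ fixed,
$$\frac{P(S_N>c)}{\bar H(c)}=1+O\left\{\frac{(1+c)^{3/2}}{\sqrt N}+\frac{(1+c)^{k/2}}{N^{p-1}}\right\}.\tag{2}$$
One consequence is a Berry–Esseen bound of order $N^{-1/2}$ in (1) under third moments, uniform over all cones.

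4. Section 5 shows that both terms in (2) are needed (Theorem 2). The Cramér range requires exactly $\max(3,1+k/6)$ moments. Thus the third-moment theorem for Hotelling's statistic extends to $k\le12$ and fails for $k\ge13$.

Section 6 discusses the scope of the results.

## 2. Finite-Sample Properties of the Inference Function

### 2.1. *Assumptions and notation*

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix.

**Assumption 1.** The set $\mathcal G$ is compact and convex, and $\gamma_0\in\mathcal V$ is an interior point of it.

**Assumption 2.** The map $g(w,\cdot)$ is continuously differentiable. A measurable function $b(w)\ge1$ bounds $|g|$, $|\nabla g|$ and the Lipschitz constant of $\nabla g$ on $\mathcal G$.

**Assumption 3.** The mean $m(\gamma)=Eg(W,\gamma)$ vanishes only at $\gamma_0$, the matrix $D$ has rank $r$, and $\Sigma$ is positive definite.

**Assumption 4.** We have $Eb^3<\infty$, and $\sup_{t>0}t^pP(b>t)<\infty$ for a given $p\ge3$.

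Assumption 4 holds whenever $Eb^p<\infty$. By translating $\gamma$ and transforming $g$ linearly, we take $\gamma_0=0$ and $\Sigma=I$. Assumptions 1–3 give $c_0>0$ such that $|m(\gamma)|\ge c_0|\gamma|$ on $\mathcal G$, and hence $|Dv|\ge c_0|v|$ for all $v$.

Fix $A>0$. For $0\le c\le AN^{1/3}$ put
$$y=\sqrt c,\qquad x=\max(1,y),\qquad \Delta=x^3/\sqrt N,\qquad \Psi_n=x^{n-2}e^{-x^2/2}.$$
Then $\Delta$ is bounded, and $\Psi_n\asymp P(\chi_n^2>c)$ for $n\ge1$. Constants $C$, $c_1$, $K$ and those in $O(\cdot)$ may depend on the model, $\mathcal V$, $p$ and $A$. They never depend on $N$, $c$ or $\mathcal C$. We take $N$ large, since (2) is trivial for bounded $N$.

Set $\xi_i(\gamma)=g(W_i,\gamma)/\sqrt N$ and $b_i=b(W_i)/\sqrt N$, and define
$$T(\gamma)=\sum_i\xi_i(\gamma),\qquad V(\gamma)=\sum_i\xi_i(\gamma)\xi_i(\gamma)^T,\qquad \Gamma(\gamma)=T(\gamma)-\sqrt N\,m(\gamma).$$
Abbreviate $T=T(0)$, $V=V(0)$ and $X=g(W,0)$. The formula for the minimum-norm solution of a linear system gives the familiar Euclidean likelihood form of the criterion (see Newey and Smith, 2004):
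$$Q_N(\gamma)=\min\Big\{|\omega|^2:\ \omega\in\mathbb R^N,\ \sum_i(1-\omega_i)\xi_i(\gamma)=0\Big\}.\tag{3}$$

Fix a small $\varepsilon\in(0,1/4]$. Every requirement placed on it below involves only $q$, $\mathcal G$, $D$, $c_0$ and $Eb^2$. Let $\eta(W)$ list $XX^T$, $b^2$ and the values of $\nabla g(W,\cdot)$ on a finite net of $\mathcal G$ that contains $0$. Thus $|\eta|\le Cb^2$. Put
$$U=N^{-1}\sum_i\{\eta(W_i)-E\eta\},\qquad \Theta=x^2|U|.$$
Two of the blocks of $U$ are $V-I$ and $U_1=\nabla\Gamma(0)/\sqrt N$. If the net is fine enough, then $|U|\le\varepsilon$ implies
$$\sum_ib_i^2\le Eb^2+1,\qquad \operatorname{Lip}(\nabla\Gamma)\le C\sqrt N,\qquad \sup_{\mathcal G}|\nabla\Gamma|\le2\varepsilon\sqrt N.\tag{4}$$

Let $\Pi_0$ be the orthogonal projection onto $D\mathcal V$. Let $\Pi_1$ be the projection onto the orthogonal complement of $D\mathcal V$ in the range of $D$. Then $\Pi_1$ has rank $d$ and $I-\Pi_0$ has rank $d+k$.

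### 2.2. *A convex approximation to the root of $S_N$*

For symmetric $V$ with $|V-I|\le1/2$, let $\langle z,z'\rangle_V=z^TV^{-1}z'$. Let $D_Vu$ be the component of $Du$ orthogonal to $D\mathcal V$ in this inner product. The map $D_V$ is smooth in $V$ and uniformly injective on $\mathcal V^\perp$. Define
$$f(z,V)=\max_{u\in\mathcal C,\ |u|=1}\frac{-\langle z,D_Vu\rangle_V}{\|D_Vu\|_V}.$$

Let $\mathcal F$ be the class of functions $z\mapsto\max_{a\in\mathbb A}a^Tz+\text{constant}$, where $\mathbb A$ is a nonempty compact set of vectors with $1/2\le|a|\le2$. Directly from the definition,
$$f(\cdot,V)\in\mathcal F,\qquad |f(z,V)-f(z,V')|\le C|z|\,|V-V'|,\qquad f(z,I)\le|\Pi_1z|.\tag{5}$$

**Lemma 1.** *If $|U|\le\varepsilon$, then*
$$\{f(T,V)-\rho\}_+\le S_N^{1/2}\le\{f(T,V)+\rho\}_+,\qquad \rho=C|T|\big(|T|/\sqrt N+|U_1|\big).$$

PROOF. We have $S_N\le Q_N(0)\le2|T|^2$ and $|f(T,V)|\le2|T|$. So for $C$ large the claim holds whenever $|T|/\sqrt N$ exceeds a small constant. Assume that it does not.

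Only points with $Q_N(\gamma)\le Q_N(0)$ matter in the two infima. At such a point, (3) and (4) give $|T(\gamma)|\le C|T|$. Also $|T(\gamma)-T|\ge(c_0-2\varepsilon)\sqrt N|\gamma|$. Hence $t=\sqrt N\gamma$ satisfies $|t|\le C|T|$.

Write $Q(t)=Q_N(t/\sqrt N)$. On a ball $|t|\le C'|T|$, which lies in $\sqrt N\mathcal G$, the $t$-derivative of $T(\gamma)$ is $D+U_1+O(|t|/\sqrt N)$. The $t$-derivative of $V(\gamma)$ is $O(N^{-1/2})$. Therefore $Q(t)-\|T+Dt\|_V^2$ has gradient $O\{|T|(|T|/\sqrt N+|U_1|)\}$ on this ball.

Points $t\in\mathcal V+\mathcal C$ correspond to pairs $v\in\mathcal V$, $w\in D_V\mathcal C$ through $Dt=Dv+w$, and $|t-v|\le C\|w\|_V$. Since $\langle Dv,w\rangle_V=0$, for $t$ and $v$ in the ball we get
$$\big|Q(v)-Q(t)+2\langle T,w\rangle_V+\|w\|_V^2\big|\le2\rho\|w\|_V .$$
For any relevant $t$, this gives $Q(v)-Q(t)\le2(f+\rho)\|w\|_V-\|w\|_V^2\le(f+\rho)_+^2$, which is the upper bound. For any relevant $v$, take $w$ in the maximizing direction with $\|w\|_V=(f-\rho)_+\le2|T|$. Then $Q(v)-Q(t)\ge(f-\rho)_+^2$, which is the lower bound. ∎

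### 2.3. *Dependence of the weights on the covariance*

The variable $f(V^{1/2}Z,V)_+$ is the length of the projection of $Z$ onto $B_V\mathcal C$, where $B_V=-V^{-1/2}D_V$. Hence
$$\pi(V):=P\{f(V^{1/2}Z,V)>y\}=\sum_{l=1}^dw_l(V)P(\chi_l^2>c).$$
The cone $B_I\mathcal C$ is isometric to the cone in (1), so $\pi(I)=\bar H(c)$.

**Lemma 2.** *There is a linear form $\lambda_0$ of norm $O(\Psi_d)$ such that $\pi(V)=\bar H(c)+\lambda_0(V-I)+O(|V-I|^2\Psi_d)$.*

PROOF. Fix $z$ and put $\varphi(u,V)=2z^TB_Vu-|B_Vu|^2$. Then $f(V^{1/2}z,V)_+^2=\max_{u\in\mathcal C}\varphi(u,V)$. By strong concavity and the convexity of $\mathcal C$, the maximizer $u_V$ satisfies $|u_V|\le C|z|$ and $|u_V-u_I|\le C|z||V-I|$.

The change in the maximum from $I$ to $V$ lies between $\varphi(u_I,V)-\varphi(u_I,I)$ and $\varphi(u_V,V)-\varphi(u_V,I)$. Both equal $\partial_V\varphi(u_I,I)(V-I)+O(|z|^2|V-I|^2)$, and this derivative is $O(|z|^2)$. Consequently, for $s=0,\dots,d$,
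$$\sum_{l=0}^dw_l(V)(1+s)^{-l/2}=E\exp\{-sf(V^{1/2}Z,V)_+^2/2\}$$
is affine in $V$, with bounded coefficients, up to $O(|V-I|^2)$. Inverting this Vandermonde system gives the same expansion for each $w_l(V)$. ∎

## 3. The Tail of $S_N$ in the Absence of Outliers

Call subject $i$ an *outlier* if $b_i>1/x$. Truncation at this level is standard for self-normalized sums (Jing, Shao and Wang, 2003). We combine it with Cramér's conjugate measures, using one measure for each direction. Direction-dependent changes of measure go back to von Bahr (1967); see also Fang, Liu and Shao (2021).

We use two known facts about convex sets $B\subset\mathbb R^q$.

- A sum of $n$ independent copies of a vector $X'$ and the Gaussian vector with the same mean and covariance give $B$ probabilities that differ by at most $C_qn^{-1/2}E|(\operatorname{cov}X')^{-1/2}(X'-EX')|^3$ (Bentkus, 2003).
- The probability that $Z$ is within distance $h$ of $\partial B$ is at most $C_qh$ (Ball, 1993; Bentkus, 2003).

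For $F\in\mathcal F$, the set $\{|F|\le h\}$ is a difference of nested convex sets. It lies within distance $4h$ of the boundary of $\{F\le h\}$. So every Gaussian vector $Z^*$ with covariance bounded below satisfies
$$P\{|F(Z^*)|\le h\}\le Ch.\tag{6}$$

### 3.1. *Conjugate measures and upper bounds*

For $|\theta|\le x$, let $P_\theta$ make the subjects independent, each with density
$$h_\theta=n_\theta^{-1}\exp(\theta^TX/\sqrt N)\,1\{b\le\sqrt N/x\}$$
relative to the law of $W$, where $n_\theta$ is the normalizing constant. Thus $P_0$ is the law of the sample given that there are no outliers.

For $l=0,1,2$, the function $n_\theta h_\theta$ differs from the degree-$l$ Taylor polynomial of $\exp(\theta^TX/\sqrt N)$ by at most $3(xb/\sqrt N)^{l+1}$. Hence $n_\theta=1+|\theta|^2/(2N)+O(\Delta/N)$ and $h_\theta\le C$. It also follows that, for $|\theta|=x$,
$$\frac{dP_0}{dP_\theta}=\kappa_\theta e^{-\theta^TT},\qquad \kappa_\theta=e^{x^2/2+O(\Delta)}.\tag{7}$$
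The same Taylor bounds give, for $|\theta|\le x$,
$$E\{b^2|h_\theta-1|\}\le\frac{Cx}{\sqrt N},\qquad E_\theta\Gamma(\gamma)=G(\gamma)\theta+O\Big(\frac{x^2}{\sqrt N}\Big),\tag{8}$$
where $G(\gamma)=E\{g(W,\gamma)X^T\}=I+O(|\gamma|)$. In particular,
$$E_\theta T=\theta+O(x^2/\sqrt N),\quad \operatorname{cov}_\theta T=I+O(x/\sqrt N),\quad E_\theta|U_1|\le Cx/\sqrt N.\tag{9}$$

**Lemma 3.** *Fix $\lambda,K>0$, and let $|\theta|=x$ and $\delta\in\{1,\Delta\}$. Let $Y=\sum_i\psi(W_i)$ be a vector of fixed dimension. Suppose that $|\psi|\le K$ almost surely under $P_\theta$ and that $N|E_\theta\psi|+NE_\theta|\psi|^2\le K\delta$. Then for all real $t$,*
$$E_0\big[e^{\lambda|Y|};\ \theta^TT\ge x^2+t-\lambda|Y|\big]\le Cx^{-1}e^{-x^2/2-t}.$$
*If the expectation is restricted to $\{|Y|>\varepsilon\}$, the bound gains a factor $\delta$.*

PROOF. Split the sample into halves, so that $Y=Y'+Y''$. Each coordinate of $Y'$ has moment generating function at most $e^{C\delta}$ on bounded sets. With $\chi(u)=\cosh(3\lambda u)-1$, this gives $E_\theta\chi(2|Y'|)\le C\delta$, and likewise for $Y''$.

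By the Berry–Esseen bound, the contribution of either half to $\theta^TT$ falls in a given unit interval with probability at most $C/x$. Now use $\chi(|Y|)\le\chi(2|Y'|)+\chi(2|Y''|)$, and in each term condition on the half that appears in it. For every unit interval $I_0$ we obtain
$$E_\theta[\chi(|Y|);\ \theta^TT\in I_0]\le C\delta/x,\qquad P_\theta(\theta^TT\in I_0)\le C/x.$$
On the event in the lemma,
$$e^{\lambda|Y|-\theta^TT}\le e^{-x^2-t}\,e^{3\lambda|Y|}\,e^{-|\theta^TT-x^2-t|}.$$
We have $e^{3\lambda u}\le2+2\chi(u)$ for all $u\ge0$, and $e^{3\lambda u}\le C\chi(u)$ for $u>\varepsilon$. Apply (7) and sum over unit intervals. ∎

The lemma applies to $Y=x^2U$ with $\delta=\Delta$, by (8) and the bound $E_\theta b^4\le C\sqrt N/x$. The same estimates at $\theta=0$ give
$$x^2|E_0U|+E_0\Theta^2\le C\Delta.\tag{10}$$

Let $\mathcal N$ be a maximal $1$-separated subset of the sphere of radius $x$ in $\mathbb R^q$. Partition $\mathbb R^q$ into convex sectors $\sigma_\theta$, $\theta\in\mathcal N$, according to which $\theta^Tz$ is largest, breaking ties in a fixed order. For nonzero $z\in\sigma_\theta$,
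$$\big|xz/|z|-\theta\big|\le1,\qquad\text{and so}\qquad\theta^Tz\ge|z|\{x-1/(2x)\}.\tag{11}$$

**Lemma 4.** *Let $\Pi$ be an orthogonal projection of rank $n\ge1$.*

*(a) Let $z\in\sigma_\theta$, $|z|\le3x$ and $|\Pi z|^2\ge x^2+u_1-u_2$, where $u_1,u_2\ge0$. Then*
$$\theta^Tz\ge x^2+u_1/4+|(I-\Pi)\theta|^2/8-2u_2-2 .$$
*If $z\in\sigma_\theta$ and $|z|>3x$, this conclusion holds with $u_1=u_2=0$.*

*(b) Let $L$ be a matrix within $1/2$ of $I-\Pi$ in operator norm, and let $a\in\mathbb R^q$. For fixed $\alpha>0$,*
$$\sum_{\theta\in\mathcal N}e^{-\alpha|L\theta+a|}\le C(1+|a|)\,x^{n-1}.$$

PROOF. (a) Put $h=(|(I-\Pi)\theta|-1)_+\le x$ and $v=|z|^2-x^2$. By (11), $|(I-\Pi)z|\ge h|z|/x$. Hence
$$v\ge u_1-u_2+h^2+h^2v/x^2.$$
If $v\ge0$, then $x|z|-x^2\ge v/4\ge(u_1+h^2-u_2)/4$. If $v<0$, the display gives $u_1+h^2\le u_2$, and so $x|z|-x^2\ge v\ge-u_2\ge u_1+h^2-2u_2$. Now use (11) and $h^2\ge|(I-\Pi)\theta|^2/2-1$. For $|z|>3x$, (11) gives $\theta^Tz\ge3x^2-3/2$, which suffices.

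(b) At least $q-n$ singular values of $L$ are at least $1/2$. So some orthogonal projection $\Pi'$ of rank $q-n$ satisfies $|\Pi'v|\le2|Lv|$ for all $v$. Consider the points of $\mathcal N$ with $|L\theta+a|\le h$, where $h\ge1$. Their images under $\Pi'$ form a set of diameter at most $4h$, and they satisfy
$$x-2(h+|a|)\le|(I-\Pi')\theta|\le x.$$
The open balls of radius $1/2$ around them are disjoint. Comparing volumes, there are at most $Ch^{q-n}(h+|a|)x^{n-1}$ such points. Sum over integers $h$. ∎

**Lemma 5.** *Let $\Pi$ be an orthogonal projection of rank $n\ge1$, and fix $K>0$. For all $u,j\ge0$,*
$$P_0(|T|>3x)\le C\Psi_n,$$
$$P_0\{|T|\le3x,\ |\Pi T|^2\ge x^2+u-K(1+j+\Theta)\}\le Ce^{2Kj-u/4}\Psi_n .$$
*Both bounds gain a factor $\Delta$ if the events are intersected with $\{\Theta>\varepsilon\}$.*

PROOF. On $\{T\in\sigma_\theta\}$ apply Lemma 4(a), and then Lemma 3 with $Y=x^2U$ and $\lambda=2K$. Sum over $\theta$ by Lemma 4(b) with $L=I-\Pi$ and $a=0$. ∎

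### 3.2. *Decoupling the score from its estimated covariance*

With only three moments, $V-I$ can be much larger than $N^{-1/2}$, so it cannot be put into a remainder. The next lemma replaces the score by a Gaussian vector and leaves $U$ in place. Its proof combines Lindeberg's method with a randomized concentration estimate of the kind used by Chen and Shao (2007).

**Lemma 6.** *Let $(X_i,Y_i)$ be independent and identically distributed pairs of vectors, with $X_i\in\mathbb R^q$, $\operatorname{cov}X_i\ge I/2$ and $E(|X_i|^3+|Y_i|^{3/2})\le\beta$. Put $T=N^{-1/2}\sum X_i$ and $U=N^{-1}\sum Y_i$. Let $Z^*$ be Gaussian, independent of $U$, with the mean and covariance of $T$.*

*Let $B$ be convex, and let $F$ be continuous with $F(\cdot,u)\in\mathcal F$ for every $u$. Suppose that $|F(z,u)-F(z,u')|\le\Lambda|u-u'|$ for $z\in B$, where $\Lambda\ge1$. Then*
$$\big|P\{T\in B,\,F(T,U)>0\}-P\{Z^*\in B,\,F(Z^*,U)>0\}\big|\le C(q,\beta)\,\Lambda/\sqrt N .$$

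PROOF. Call $i$ *small* if $|X_i|+|Y_i|\le\tau$. Choose $\tau=\tau(\beta)$ so that this event has probability at least $1/2$ and, given it, $X_i$ has covariance at least $I/4$. Outside an event of probability $e^{-c_1N}$, at least $N/4$ indices are small.

For small $i$, let $\tilde X_i$ be an independent Gaussian vector with the conditional mean and covariance of $X_i$, and let $\tilde Y_i$ be the conditional mean of $Y_i$. Leave the other pairs unchanged, and form $\tilde T$ and $\tilde U$ from the new pairs. Then $\tilde X_i$ has the mean and covariance of $X_i$, and $E|U-\tilde U|\le C/\sqrt N$.

*Step 1: from $(T,U)$ to $(\tilde T,\tilde U)$.* Condition on the set of small indices, assumed to have size at least $N/4$, and on the other pairs. This fixes $\tilde U$. Halve the set of small indices and write $U-\tilde U=U'+U''$ accordingly. Each part has mean norm $O(N^{-1/2})$.

Replacing $U$ by $\tilde U$ changes the event only if $|F(T,\tilde U)|\le2\Lambda\max(|U'|,|U''|)$. To bound the probability that $|F(T,\tilde U)|\le2\Lambda|U'|$, condition on the first half and apply the Berry–Esseen bound and (6) to the second. The result is $C\Lambda/\sqrt N$, and the same holds for $U''$. The Berry–Esseen bound then replaces $T$ by $\tilde T$ at cost $C/\sqrt N$.

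*Step 2: from $\tilde T$ to $Z^*$.* Replace the $\tilde X_i$ one at a time by Gaussian vectors $Z_i$ with the same mean and covariance, independent of everything else. Keep every $\tilde Y_i$.

At step $i$, condition on which of the other indices are small and on the other pairs that are not small. This fixes $u_0=\tilde U-\tilde Y_i/N$. Outside an event of probability $Ce^{-c_1N}$, the normalized sum $Z'$ of the other terms is conditionally Gaussian with covariance at least $I/32$. Define
$$h(s,u)=P\{Z'+s\in B,\ F(Z'+s,u_0+u)>0\}.$$
Its third derivatives in $s$ are bounded. The gradient of the density of $Z'$ is bounded by a constant times the Gaussian density with doubled covariance. So (6) shows that $\nabla_sh$ is $C\Lambda$-Lipschitz in $u$. Therefore
$$h(s,u)=h(s,0)+h(0,u)-h(0,0)+O(\Lambda|s||u|).$$
Take $u=\tilde Y_i/N$, and take $s=\tilde X_i/\sqrt N$ or $s=Z_i/\sqrt N$. By Taylor's formula and Hölder's inequality, the two expectations differ by $O(\Lambda N^{-3/2})$. Sum over $i$.

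*Step 3: from $\tilde U$ back to $U$.* The vector $Z^*$ is independent of both, so by (6) this costs at most $C\Lambda E|U-\tilde U|$. ∎

### 3.3. *The chi-bar-squared tail under truncation*

**Proposition 1.** $P_0(S_N>c)=\bar H(c)+O(\Delta\Psi_d)$.

PROOF. *Step 1: restricting $U$.* Let $u^\flat$ be the point nearest to $u$ in the centered ball of radius $\varepsilon/x^2$. Let $V^\flat-I$ be the block of $U^\flat$ that corresponds to $V-I$. Define
$$\mathcal A=\{S_N>c,\ \Theta\le\varepsilon\}\cup\{f(T,V^\flat)>y,\ \Theta>\varepsilon\}.$$

Suppose that $S_N>c$ and $|T|\le3x$. If $|U|\le\varepsilon$, then Lemma 1, (5) and $y\ge x-1/x$ give $|\Pi_1T|\ge x-C(1+\Theta)/x$. Hence $|\Pi_1T|^2\ge x^2-C(1+\Theta)$. For $C\ge1/\varepsilon$, this last inequality also holds trivially when $|U|>\varepsilon$.

In the same way, for a suitable $K$ the set
$$\mathcal R^*=\{z:|z|>3x\ \text{ or }\ |\Pi_1z|^2\ge x^2-K\}$$
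contains $\mathcal R(V'):=\{z:f(z,V')>y\}$ whenever $|V'-I|\le\varepsilon/x^2$, and it contains $T$ on $\mathcal A$. Lemma 5 now gives
$$P_0(\mathcal A)\le C\Psi_d,\qquad P_0(S_N>c)=P_0(\mathcal A)+O(\Delta\Psi_d).\tag{12}$$

*Step 2: comparison within a sector.* By Lemma 4(a) and (11), every $z\in\mathcal R^*\cap\sigma_\theta$ satisfies
$$\theta^Tz\ge t_\theta:=\{x^2+|(I-\Pi_1)\theta|^2/8-2K-2\}_+ .$$
The set $B_{\theta,t}=\{z\in\sigma_\theta:\theta^Tz\le t\}$ is convex and lies in the ball of radius $R=x+2t/x$. By Lemma 4(b), for fixed $n$,
$$\sum_\theta e^{x^2/2}\int_{t_\theta}^\infty e^{-t}R^n\,dt\le Cx^{n+1}\Psi_d.\tag{13}$$

Put $\pi^*(V')=P\{Z\in\mathcal R(V')\}$, and let $Z$ be independent of the sample. Write $e^{-\theta^Tz}=\int_{\theta^Tz}^\infty e^{-t}dt$. Then (7) and its Gaussian counterpart give
$$P_0(\mathcal A)=\sum_\theta\kappa_\theta\int_{t_\theta}^\infty e^{-t}P_\theta(\mathcal A,\ T\in B_{\theta,t})\,dt,\tag{14}$$
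$$E_0\pi^*(V^\flat)=\sum_\theta e^{x^2/2}\int_{t_\theta}^\infty e^{-t}P_0\{Z+\theta\in B_{\theta,t}\cap\mathcal R(V^\flat)\}\,dt.\tag{15}$$

On $\{T\in B_{\theta,t}\}$, Lemma 1 places $\mathcal A$ between the events $\{F_-(T,U)>0\}$ and $\{F_+(T,U)>0\}$, where
$$F_\pm(z,U)=f(z,V^\flat)-y\pm CR\,(R/\sqrt N+|U_1^\flat|).$$
We make four changes in $P_\theta\{T\in B_{\theta,t},\,F_\pm(T,U)>0\}$.

1. Replace $T$ by an independent Gaussian vector. By Lemma 6 with $\Lambda=CR$, this costs $CR/\sqrt N$.
2. Replace that vector by $Z+\theta$. By (9), the total variation distance is $O(x^2/\sqrt N)$.
3. Delete the $\pm$ term. By (6) and (9), this costs $CR^2/\sqrt N$.
4. Replace the $P_\theta$-law of $U$ by its $P_0$-law. Under a maximal coupling of each subject, the mean distance between the two versions is at most $E(|\eta||h_\theta-h_0|)\le Cx/\sqrt N$. By (6), this costs $CRx/\sqrt N$.

So the probabilities under the integrals in (14) and (15) differ by $O(R^2/\sqrt N)$. By (7) and (12), replacing $\kappa_\theta$ by $e^{x^2/2}$ changes (14) by $O(\Delta\Psi_d)$. With (13) for $n=2$, we obtain
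$$P_0(\mathcal A)=E_0\pi^*(V^\flat)+O(\Delta\Psi_d).\tag{16}$$

*Step 3: averaging over the covariance.* Let $V'=I+H$ with $|H|\le\varepsilon/x^2$. Let $\phi_{V'}$ be the $N(0,V')$ density, and put $\phi=\phi_I$. Then $\pi(V')-\pi^*(V')=\int_{\mathcal R(V')}(\phi_{V'}-\phi)$, and
$$\phi_{V'}(z)-\phi(z)=\tfrac12(z^THz-\operatorname{tr}H)\phi(z)+O\{|H|^2(1+|z|)^4e^{|H||z|^2}\phi(z)\}.$$
Splitting at $|z|=3x$ shows that the remainder integrates over $\mathcal R^*$ to $O(x^4|H|^2\Psi_d)$.

In the linear term we replace $\mathcal R(V')$ by $\mathcal R(I)$. Within $B_{\theta,t}$, their symmetric difference lies in $\{|f(\cdot,I)-y|\le CR|H|\}$. Decomposing as in (15), and using (6) and (13) with $n=3$, we get
$$\int_{\mathcal R(V')\triangle\mathcal R(I)}(1+|z|^2)\phi(z)\,dz\le Cx^4|H|\Psi_d .$$
Together with Lemma 2, this yields
$$\pi^*(I+H)=\bar H(c)+\lambda_1(H)+O(x^4|H|^2\Psi_d),$$
where $\lambda_1$ is a nonrandom linear form of norm $O(x^2\Psi_d)$.

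Since $x^2|U-U^\flat|\le\Theta^2/\varepsilon$, (10) gives $x^2|E_0V^\flat-I|+x^4E_0|V^\flat-I|^2\le C\Delta$. Hence $E_0\pi^*(V^\flat)=\bar H(c)+O(\Delta\Psi_d)$. Combine this with (12) and (16). ∎

## 4. Null Distribution of $S_N$: The Relative Error

### 4.1. *The effect of outlying subjects*

By (3), an outlier can be given any bounded weight at bounded cost in $Q_N$. If its score is of order $N$, it can cancel the mean of all the other scores at a distant parameter value. The second infimum in $S_N$ then no longer removes the $k$ over-identifying directions, and the tail behaves like that of $\chi^2_{d+k}$. The next result shows that smaller outliers cannot have this effect.

**Proposition 2.** *Let $\mathcal O$ be the set of outliers, $j=|\mathcal O|\ge1$ and $M=\sum_{i\in\mathcal O}b_i$. Given $\mathcal O$ and $(W_i)_{i\in\mathcal O}$, the probability that $S_N>c$ is at most*
$$Ce^{Cj}\Big\{\Psi_d\prod_{i\in\mathcal O}(1+b_i)^2+\Psi_{d+k}\,e^{-c_1N/M^2}\Big\}.$$

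PROOF. Form a *completed sample* by replacing each outlier with an independent draw from the law of $W$ given $b\le\sqrt N/x$. Under the conditioning, the completed sample has law $P_0$. In this proof $T$, $V$, $\Gamma$, $U$ and $\Theta$ refer to the completed sample. The quantities $Q_N$ and $S_N$, and $\xi_i$ and $b_i$ for $i\in\mathcal O$, refer to the original one. The added draws contribute at most $j/x$ to $T(\gamma)$ and at most $j/x^2$ to $V(\gamma)$.

*Step 1: two consequences of rejection.* Put $s=1+j+\Theta$. By Lemma 5 with $\Pi=\Pi_1$ and $K=1/\varepsilon$, the events $\{|T|>3x\}$ and $\{s>\varepsilon x^2\}$ have probability at most $Ce^{Cj}\Psi_d$. Assume that neither occurs, so that (4) holds, and assume that $S_N>c$.

Choose $\gamma^*\in\mathcal V$ with $\sqrt ND\gamma^*=-\Pi_0T$. Then $|\gamma^*|\le Cx/\sqrt N$, so $\gamma^*\in\mathcal G$. At $\gamma^*$, the subjects outside $\mathcal O$ have score sum $(I-\Pi_0)T+O(s/x)$. Their second moment matrix is $I+O(s/x^2)$ and is at least $I/2$. Taking $\omega_i=1$ on $\mathcal O$ in (3), we find
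$$\inf_{\mathcal G\cap\mathcal V}Q_N\le|(I-\Pi_0)T|^2+Cs .$$

Since $S_N>c$, some $\gamma\in\mathcal G$ has $Q_N(\gamma)<\inf_{\mathcal G\cap\mathcal V}Q_N-c$. Put $\ell=\lfloor Q_N(\gamma)^{1/2}\rfloor+1$. Then
$$|(I-\Pi_0)T|^2\ge x^2+\ell^2/2-Cs,\tag{17}$$
and in particular $\ell\le Cx$.

Let $\omega$ attain the minimum in (3) at $\gamma$. For $i\in\mathcal O$, round $\omega_i$ toward zero to a multiple $\nu_i$ of $1/(1+b_i)$. Then $|\nu|\le\ell$. Define
$$m_\nu(\cdot)=m(\cdot)+N^{-1/2}\sum_{i\in\mathcal O}(1-\nu_i)\xi_i(\cdot).$$
By (4), $|\sum_{i\notin\mathcal O}\omega_i\xi_i(\gamma)|\le C\ell$. Rounding changes the constraint in (3) by at most $j$. Therefore
$$|\Gamma(\gamma)+\sqrt N\,m_\nu(\gamma)|\le C(\ell+j).\tag{18}$$
For given $\ell$, the number of possible $\nu$ is at most
$$e^{\ell^2/16}\sum_\nu e^{-|\nu|^2/16}\le e^{\ell^2/16}\,C^j\prod_{i\in\mathcal O}(1+b_i).\tag{19}$$

*Step 2: the case $2\ell M>\varepsilon\sqrt N$.* Here (17) holds with $\varepsilon^2N/(8M^2)$ in place of $\ell^2/2$. Lemma 5 with $\Pi=I-\Pi_0$ bounds the probability of this case by the second term in the proposition.

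*Step 3: the case $2\ell M\le\varepsilon\sqrt N$.* Fix such an $\ell$, a vector $\nu$, and $\theta\in\mathcal N$. We bound the probability that $T\in\sigma_\theta$ and that (17) and (18) hold for some $\gamma$, under the assumptions of Step 1.

The function $m_\nu-m$, its gradient and the Lipschitz constant of its gradient are all bounded by $2\ell M/\sqrt N\le\varepsilon$. So (4) and (18) give
$$c_0|\gamma|\le2\varepsilon|\gamma|+\varepsilon+Cx^2/\sqrt N .$$
Hence $\gamma$ lies in the ball $\mathcal B=\{|\gamma|\le4\varepsilon/c_0\}\subset\mathcal G$. On this ball $\nabla m_\nu=D+O(\varepsilon)$.

Let $\gamma_\nu$ minimize $|m_\nu|$ over $\mathcal B$, and put $a_\nu=\sqrt Nm_\nu(\gamma_\nu)$. These do not depend on the completed sample, and
$$|a_\nu|\le\sqrt N|m_\nu(0)|\le2\ell M .$$
Put $\tau=\sqrt N|\gamma-\gamma_\nu|$. Using the minimality of $\gamma_\nu$, and then (18) and (4),
$$\tfrac12c_0\tau\le\sqrt N|m_\nu(\gamma)-m_\nu(\gamma_\nu)|\le2\sqrt N|m_\nu(\gamma)|\le C(\ell+j)+2|\Gamma(\gamma_\nu)|+4\varepsilon\tau.\tag{20}$$

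Now define
$$Y=\big(\Gamma(\gamma_\nu)-G(\gamma_\nu)\theta,\ \ x\nabla\Gamma(\gamma_\nu)/\sqrt N,\ \ x^2U\big),\qquad h=\ell+j+|Y| .$$
By (8), $Y$ satisfies the hypotheses of Lemma 3 with $\delta=1$, uniformly in $\nu$ and $\theta$. From (20), $\tau\le C(x+h)$. We also have $\tau\le C\sqrt N$ and $|\nabla\Gamma(\gamma_\nu)|/\sqrt N\le\min(|Y|/x,\,2\varepsilon)$. These three bounds give
$$|\nabla\Gamma(\gamma_\nu)|\,\tau/\sqrt N+\tau^2/\sqrt N\le Ch.$$

Expand the vector in (18) about $\gamma_\nu$. The last display bounds every term except $\Gamma(\gamma_\nu)+a_\nu$ and $\sqrt N\nabla m_\nu(\gamma_\nu)(\gamma-\gamma_\nu)$. Let $\Pi_\nu$ be the projection onto the orthogonal complement of the range of $\nabla m_\nu(\gamma_\nu)$. Applying $\Pi_\nu$ removes the latter term and leaves
$$|\Pi_\nu\{G(\gamma_\nu)\theta+a_\nu\}|\le C_2(\ell+j+|Y|).\tag{21}$$
In addition, (17) and Lemma 4(a) give
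$$\theta^TT\ge x^2+\ell^2/8+|\Pi_0\theta|^2/8-C(1+j+|Y|).\tag{22}$$

The indicator of (21) is at most $\exp[\ell+j+|Y|-|\Pi_\nu\{G(\gamma_\nu)\theta+a_\nu\}|/C_2]$. Put $L=\Pi_0+\Pi_\nu G(\gamma_\nu)$. By Lemma 3 and the triangle inequality, (21) and (22) hold together with probability at most
$$Ce^{Cj}x^{-1}e^{-x^2/2}\exp\{\ell-\ell^2/8-c_1|L\theta+\Pi_\nu a_\nu|\}.$$

We have $\Pi_\nu=I-\Pi_0-\Pi_1+O(\varepsilon)$ and $G(\gamma_\nu)=I+O(\varepsilon)$. So $L$ is within $1/2$ of $I-\Pi_1$. By Lemma 4(b), the sum over $\theta$ is at most $Ce^{Cj}(1+\ell M)e^{\ell-\ell^2/8}\Psi_d$. Sum over $\nu$ by (19), and then over $\ell$. Since $1+M\le\prod_{\mathcal O}(1+b_i)$, the result is the first term in the proposition. ∎

### 4.2. *The main theorem*

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $A>0$. There is a constant $C$, which does not depend on the cone $\mathcal C$, such that for all $N\ge1$ and $0\le c\le AN^{1/3}$,*
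$$|P(S_N>c)-\bar H(c)|\le C\left\{\frac{(1+c)^{3/2}}{\sqrt N}+\frac{(1+c)^{k/2}}{N^{p-1}}\right\}P(\chi_d^2>c).$$
*Since $\bar H(c)\ge w_dP(\chi^2_d>c)$, relation (2) holds with constant $C/w_d$.*

PROOF. Markov's inequality gives $P(\mathcal O\ne\emptyset)\le C\Delta$. So by Proposition 1,
$$P(S_N>c,\ \mathcal O=\emptyset)=\bar H(c)+O(\Delta\Psi_d).\tag{23}$$
It remains to average the bound of Proposition 2.

For an outlier, $(1+b_i)^2\le4(xb_i)^3$. By independence,
$$E\Big[e^{Cj}\prod_{\mathcal O}(1+b_i)^2;\ \mathcal O\ne\emptyset\Big]\le(1+4e^Cx^3Eb_1^3)^N-1\le C\Delta .$$
For the second term, use
$$e^{-c_1N/M^2}\le C\min(1,M/\sqrt N)^{p+1}\le Cj^{p+1}\sum_{i\in\mathcal O}\min\{1,b(W_i)/N\}^{p+1}.$$
The number of outliers other than subject $i$ is independent of $W_i$. It is binomial with bounded mean, so its exponential moments are bounded. By Assumption 4,
$$E\big[e^{Cj}e^{-c_1N/M^2};\ \mathcal O\neq\emptyset\big]\le CN\int_0^1t^pP(b>Nt)\,dt\le CN^{1-p}.$$
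Since $\Psi_{d+k}=x^k\Psi_d$, the theorem follows. ∎

**Corollary 1.** *Let Assumptions 1–4 hold.*

*(a) We have $\sup_{\mathcal C}\sup_{c\ge0}|P(S_N>c)-\bar H(c)|\le C/\sqrt N$. A third moment suffices for this, whatever the value of $k$.*

*(b) The ratio $P(S_N>c)/\bar H(c)$ tends to $1$ uniformly for $0\le c\le o(N^{\alpha})$, where $\alpha=\min\{1/3,\ 2(p-1)/k\}$. For $k=0$, read $\alpha=1/3$.*

*(c) If $p\ge1+k/6$, the relative error is $O\{(1+c)^{3/2}/\sqrt N\}$ for $0\le c\le AN^{1/3}$.*

PROOF. Part (a) follows from Theorem 1 for $c\le N^{1/3}$, and by monotonicity for larger $c$. Part (b) is immediate. For (c), if $k\ge3$ then $x^kN^{1-p}\le\Delta^{k/3}\le C\Delta$. If $k\le3$, then $x^kN^{1-p}\le\Delta$. ∎

**Example 1** (Marginal generalized linear models). In the setting of Pilla (2005), $g$ stacks $s$ scores of dimension $r$, one for each basis matrix of the inverse working correlation. Thus $k=r(s-1)$. Suppose that the covariates and cluster sizes are bounded, the inverse link is $C^3$, and the variance function is positive and $C^2$. Then $b$ may be taken to be $C(1+|\mathbf Y|)$, where $\mathbf Y$ is the response vector. Under Assumptions 1 and 3, Corollary 1(c) applies as soon as $\mathbf Y$ has a moment of order $\max\{3,\,1+r(s-1)/6\}$. This covers binary and Poisson responses, with any correlation structure.

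**Remark 1.** The tube expansion in Pilla (2005, Theorem 6) lets $N\to\infty$ first and $c\to\infty$ afterwards. Corollary 1(b) allows the limits to be taken together. For instance, $P(S_N>c)\sim w_dP(\chi_d^2>c)$ whenever $c\to\infty$ with $c=o(N^\alpha)$.

## 5. Lower Bounds for the Relative Error

Both terms of (2) already appear in one-sided tests of a scalar parameter. In this section $r=d=1$, $q=k+1$, $\mathcal G=[-1,1]$, $\mathcal V=\{0\}$ and $\mathcal C=[0,\infty)$. Thus $\bar H(c)=1-\Phi(\sqrt c)$. Part (a) below is the classical skewness effect. Part (b) comes from over-identification.

**Theorem 2.** *Let $k\ge0$.*

*(a) There is a model, affine in $\gamma$ and satisfying Assumptions 1–4 for every $p$, such that for each $a>0$ and $c=a^2N^{1/3}$,*
$$\liminf_{N\to\infty}P(S_N>c)/\bar H(c)\ge e^{a^3/12}.$$

*(b) For each $p>3$ there is a model, affine in $\gamma$ and satisfying Assumptions 1–4, such that for large $N$ and $1\le c\le N^{1/3}$,*
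$$\frac{P(S_N>c)}{\bar H(c)}\ge1-C\frac{c^{3/2}}{\sqrt N}+c_1\frac{c^{k/2}}{N^{p-1}}.$$

PROOF. (a) Let $B$ have mean zero and take the two values that solve $B^2=1-B$. Then $EB^2=1$, $EB^3=-1$ and $B<0.62$. Put $g=(B-\gamma,\ X')$, where $X'\sim N_k(0,I)$ is independent of $B$.

Let $\mathbf B=(B_1,\dots,B_N)^T$. Let $\Pi$ be the projection of $\mathbb R^N$ onto the orthogonal complement of the $k$ Gaussian data columns. By (3), $Q_N(\gamma)$ is the squared length of the projection of $\mathbf 1$ onto the span of all the data columns. So, with $0/0=0$,
$$Q_N(\gamma)=|(I-\Pi)\mathbf 1|^2+\frac{\{\mathbf 1^T\Pi(\mathbf B-\gamma\mathbf 1)\}^2}{|\Pi(\mathbf B-\gamma\mathbf 1)|^2}.$$
Given $\mathbf B$, both $|(I-\Pi)\mathbf 1|^2$ and $|(I-\Pi)\mathbf B|^2$ have mean at most $3k$. Hence both are at most $\log N$ with conditional probability $1-o(1)$, uniformly in $\mathbf B$.

Suppose that this happens and that $t=N^{-1/2}\sum B_i$ is at least $y'=y-y^2/(4\sqrt N)$. For large $N$, the fraction above then vanishes at a point of $[0,1]$. Since $|\mathbf B|^2=N-t\sqrt N$,
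$$S_N\ge\frac{(t-N^{-1/2}\log N)^2}{1-t/\sqrt N}\ge c+\frac{a^3}2+o(1)>c.$$
Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$P(t\ge y')\sim\{1-\Phi(y')\}e^{-a^3/6}\sim\{1-\Phi(y)\}e^{a^3/4-a^3/6},$$
which proves (a).

(b) Let $X,X'\sim N_q(0,I)$ and $\zeta$ be independent, with $P(\zeta>t)=t^{-p}$ for $t\ge1$. With $e_1$ the first coordinate vector, put
$$g(W,\gamma)=(1-\gamma)X+\gamma(X'-\zeta e_1).$$
Then $m(\gamma)=-\gamma(E\zeta)e_1$ and $\Sigma=I$, and Assumptions 1–4 hold. We have $S_N\ge Q_N(0)-Q_N(1)$. Here $Q_N(0)$ depends only on the $X_i$, and $Q_N(1)$ depends only on the $(X_i',\zeta_i)$.

Write $g_l=g(W_l,1)$. Let $\mathcal E_i$ be the event that
$$\zeta_i>2NE\zeta\ge\sum_{l\ne i}\zeta_l,\qquad |X_i'|^2\le N,\qquad\Big|\sum_{l\ne i}X_l'\Big|^2\le2qN,\qquad\sum_{l\ne i}g_lg_l^T\ge\frac N2I.$$
These events are disjoint, and subject $i$ is an outlier on $\mathcal E_i$. By Markov's inequality and the law of large numbers, $P(\mathcal E_i)\ge c_1N^{-p}$ for large $N$.

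On $\mathcal E_i$, put $\mu=-\sum_{l\ne i}\zeta_l/\zeta_i\in[-1,0]$ and take $\omega_i=1-\mu$ in (3). The remaining weights must solve
$$\sum_{l\ne i}\omega_lg_l=\sum_{l\ne i}X_l'+\mu X_i'.$$
They can be chosen with squared norm at most $8q+4$. Hence $Q_N(1)\le8q+8$ on $\mathcal E_i$.

The variable $Q_N(0)/N$ has the beta law with parameters $q/2$ and $(N-q)/2$. Its density gives
$$P\{Q_N(0)>c+8q+8\}\ge c_1c^{q/2-1}e^{-c/2}\qquad(1\le c\le N^{1/3}).$$
By independence, $P(S_N>c,\ \mathcal O\ne\emptyset)\ge c_1N^{1-p}c^{k/2}\bar H(c)$. Adding (23) proves (b). ∎

**Remark 2.** For $p>3$, Theorem 2 shows that the range in Corollary 1(b) cannot be extended to $c=N^\alpha$. Now let $k\ge13$ and $3\le p<1+k/6$. Apply part (b) with an exponent strictly between $p$ and $1+k/6$. The resulting model has $Eb^p<\infty$, and yet the ratio in (2) tends to infinity along $c=N^{1/3}/\log N$. Therefore, for $p\ge3$, the condition $Eb^p<\infty$ guarantees the range $o(N^{1/3})$ if and only if $p\ge1+k/6$.

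## 6. Discussion

The limit law (1) depends on the dimension and shape of the cone, and not on the number of extra score functions. Its accuracy in the far tail does depend on that number. The relative error has a skewness term, which is the same as for Student's statistic, and a term caused by a single subject whose score is of order $N$. The number of nuisance parameters and the geometry of the cone affect only the constants. In a quadratic inference function, each added basis matrix raises $k$ by $r$. Once $k$ exceeds $12$, it therefore raises the order of the moment required in Corollary 1(c) by $r/6$.

The dimensions are fixed throughout, and the constants depend on the model. The moment assumptions are stronger than those needed for (1) alone. The lower bounds are attained within the class defined by Assumptions 1–4, and a particular marginal model may have a smaller error.

If the weights are estimated by $\hat w_l$, the tail function changes by a relative amount of at most $w_d^{-1}\sum_l|\hat w_l-w_l|$, uniformly in $c$. Consistent weights therefore give a ratio-consistent estimate of $P(S_N>c)$ over the range of Corollary 1(b). We have not studied the exact size of the test whose critical value is computed from the same data.
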